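# An Equivalence between Concurrent Actor-Critic Learning and Backpropagation Through Time with Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Value-gradient learning (VGL) with λ = 1 is known to coincide with backpropagation through time (BPTT), and hence to converge, when the policy is exactly greedy. We remove the need for a greedy policy. For any smooth action network we give a weighting of the VGL errors under which training the actor and critic together is exactly BPTT with momentum, the momentum being the critic's output weights. The greedy-policy equivalence is a special case of the same construction.**

**This yields a convergence proof for nonlinear actors and critics, with no condition on the ratio of their learning rates. The critic's hidden weights may be changed by any rule. If one hidden unit is redrawn at random in each iteration, the gradient of the true cost tends to zero, however poor the rest of the critic is. The same guarantee follows for a safeguarded form of VGL(λ), for every λ.**

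**Divergence examples show that the weighting is unique up to scale and that our bound on the learning rates is sharp.**

***Index Terms*—Adaptive Dynamic Programming, Actor-Critic, Dual Heuristic Programming, Value-Gradient Learning, Backpropagation Through Time, Momentum**

## I. Introduction

Adaptive dynamic programming trains a controller with the help of a learned estimate of long-term cost. We consider an agent with state $x_t\in\mathbb R^n$, which takes actions $u_t$ for $t=0,\dots,T-1$ and moves according to

$$x_{t+1}=f(x_t,t,u_t,\xi_t). \tag{1}$$

The start state $x_0$ and the disturbances $\xi_t$ are independent bounded random vectors. Deterministic problems are included. An *action network*, or *actor*, with weights $z$ chooses $u_t=A(x_t,t,z)$, and the aim is to minimise

$$J(z)=\mathbb E\sum_{t=1}^T U(x_t,t). \tag{2}$$

We assume that $f$, $U$ and $A$ are infinitely differentiable, so that $J$ is too, and that $J\ge0$. Discounted and action-dependent costs fit this form: store each step's cost in an extra coordinate of the next state, and charge it on arrival.

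The actor learns from a *critic* $\widetilde G$, which estimates the gradient of the cost-to-go with respect to the state. We allow any critic with a linear output layer,

$$\widetilde G(x,t,w)=\Psi(x,t,\omega)^\top\theta,\qquad w=(\theta,\omega). \tag{3}$$

Here $\theta$ holds the output weights, and the feature matrix $\Psi$ is produced by hidden layers of any size and depth, with weights $\omega$. Such critics are trained by Dual Heuristic Programming (DHP) [2] and its extension VGL(λ) [3].

Fairbank, Alonso and Prokhorov [1] proved that VGL(1), with a particular weighting matrix $\Omega_t$, equals BPTT [4] applied to the critic's greedy policy. They deduced convergence for nonlinear critics when the cost is sufficiently smooth. Kunisch and Walter [5] also optimise the closed-loop cost through a greedy policy. However, a greedy policy requires an exact minimisation at every step. The result of [1] reaches an action network only if that network can represent the greedy policy and is fully retrained after each critic update. With a limited actor, the same weighting can diverge for all learning rates, as we show in Section IV.

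The convergence results we know for concurrent training rely on the critic keeping up with the actor. Konda and Tsitsiklis [6] use a faster time scale for a linear critic whose features are compatible with the actor; see [7] for compatibility with deterministic policies. References [8]–[10] allow learning rates of the same order, with a suitably chosen ratio, for linear critics with nondegenerate features. Neural critics have been treated when they are very wide or are kept near their initial weights [11]–[13]. Without compatibility, the finite-time bounds retain a term for the critic's error, as does the recent continuous-time analysis [14]. Wen *et al.* [15] recover the true gradient by adding a correction to the actor's update. Much of this work covers model-free learning from single transitions, which we do not address.

Our proof does not require the critic to track its target. We show that one choice of weighting makes the actor and critic share an energy function, and obtain the following results.

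1. Concurrent learning is exactly BPTT with momentum. The same critic update contains the equivalence of [1] as a special case (Theorem 1).
2. The energy decreases whenever $\alpha c^2+\beta L<2$. Here $\alpha$ and $\beta$ are the learning rates, $c$ bounds the coupling between the networks, and $L$ bounds the curvature of $J$ (Theorem 2).
3. With one randomly redrawn hidden unit, $\nabla J\to0$ almost surely, with no approximation-error term (Theorem 3). The rest of the critic may be trained by DHP or any VGL(λ) (Corollary 2).

Several ingredients come from optimisation. Momentum and its energy analysis are classical [16], [17], and Lan and Zhou [18] interpret acceleration as a game between a primal player and a gradient player. Closest to our argument, Liang *et al.* [19] observed in continuous time that a momentum optimiser's energy still decreases when its momentum is stored in an arbitrarily changing subspace. To our knowledge, the identification of this structure in actor-critic learning, the sharp discrete-time bound, and the resulting guarantees for critics are new.

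Section II defines the algorithm. Section III proves the equivalence and convergence theorems. Section IV gives an analytical example and the divergence results. Section V treats neural-network critics of limited accuracy, and Section VI concludes.

## II. The Concurrent VGL Algorithm

We use the conventions of [1]. Vectors are columns, a subscript $t$ means evaluation at step $t$ of a trajectory, and Jacobians are transposed, so that $(\partial f/\partial x)_{ij}=\partial f^j/\partial x^i$. Define

$$B_t=\Big(\frac{\partial A}{\partial z}\Big)_{t-1}\Big(\frac{\partial f}{\partial u}\Big)_{t-1},\qquad \frac{Df}{Dx}=\frac{\partial f}{\partial x}+\frac{\partial A}{\partial x}\frac{\partial f}{\partial u}.$$

The VGL(λ) targets are $G'_T=(\partial U/\partial x)_T$ and

$$G'_t=\Big(\frac{\partial U}{\partial x}\Big)_t+\Big(\frac{Df}{Dx}\Big)_t\big(\lambda G'_{t+1}+(1-\lambda)\widetilde G_{t+1}\big). \tag{4}$$

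We take $\lambda=1$ unless stated otherwise. Sums over time run from $1$ to $T$.

For a single deterministic trajectory, our weight updates are

$$\Delta z=-\beta S\sum_t B_t\widetilde G_t, \tag{5}$$

$$\Delta w=\alpha\sum_{s,t}\Big(\frac{\partial\widetilde G}{\partial w}\Big)_s\Omega_{s,t}\,(G'_t-\widetilde G_t),\qquad \Omega_{s,t}=B_s^\top S^\top B_t, \tag{6}$$

with $\alpha,\beta>0$. The matrix $S$ is an optional preconditioner. With $S=I$, (5) is the usual DHP actor update. The weighting in (6) links two time steps to the extent that they share actor weights.

In general we average over two batches of trajectories, writing $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$. Each is either an average over freshly sampled trajectories or an exact expectation. For a deterministic problem with finitely many start states, one batch gives both averages exactly. Let

$$C=\Big\langle\sum_tB_t\Psi_t^\top\Big\rangle_1,\qquad F=\Big\langle\sum_tB_t\widetilde G_t\Big\rangle_1=C\theta,\qquad \hat g=\Big\langle\sum_tB_tG'_t\Big\rangle_2 . \tag{7}$$

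**Algorithm 1** (one iteration of concurrent VGL).

1. Unroll the first batch, compute $F$, and choose $S$.
2. Unroll the second batch and compute $\hat g$.
3. Compute $(\Delta\theta,\Delta\omega)=\alpha\big\langle\sum_s(\partial\widetilde G/\partial w)_sB_s^\top\big\rangle_1S^\top(\hat g-F)$.
4. Set $\theta\leftarrow\theta+\Delta\theta$.
5. Set $z\leftarrow z-\beta SC\theta$, using the new $\theta$.
6. Set $\omega\leftarrow\omega+\Delta\omega$, or change $\omega$ by any other rule.

Neither $\Omega$ nor $C$ has to be stored. Step 3 takes one forward-mode derivative pass through the actor and model, and one backward pass through the critic, per time step. With $S=I$ the cost is therefore within a constant factor of ordinary actor-critic VGL.

### A. Relationship to VGL(λ) and DHP

Algorithm 1 differs from actor-critic VGL(1) in [1] in three ways. The weighting couples different time steps. The actor uses the output weights just computed. Finally, every term of the critic's output has a trainable coefficient.

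The last point also applies to the extra coordinate that carries an action cost. The critic's output for that coordinate has target 1 and can be a single bias weight. In effect, the coefficient of $\partial U/\partial u$ in the usual actor update is learned, where [1] fixes it at 1.

With $S=I$, step 3 is gradient descent on $\frac12|\hat g-F|^2$, the error in the gradient that the actor receives. An analogous loss has been used to fit environment models [20].

### B. Time-Local Weightings

A sufficiently flexible actor allows a time-local weighting. Along a deterministic trajectory, let $P=[(\partial A/\partial z)_0\ \cdots\ (\partial A/\partial z)_{T-1}]$, and suppose that $P$ has full column rank. For any block-diagonal $W\succeq0$, the choice $S=(P^+)^\top WP^+$ gives $P^\top SP=W$. Then $\Omega_{s,t}=0$ for $s\ne t$, and (6) has the form used in [1]. Our theorems do not require this rank condition.

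## III. The Relationship of Concurrent VGL to BPTT

We first recall the BPTT gradient, then prove two lemmas about the critic's output layer, and then give the main theorems. A subscript $k$ denotes the iteration number.

### A. Backpropagation Through Time for the Action Network

Let $G^z_t(x)$ be the true value-gradient of the actor $z$, that is, the gradient in $x$ of $\mathbb E[\sum_{s\ge t}U(x_s,s)\mid x_t=x]$.

*Lemma 1:* The gradient of the cost is

$$\nabla J(z)=\mathbb E\sum_tB_tG'_t=\mathbb E\sum_tB_tG^z_t(x_t). \tag{8}$$

*Proof:* Fix the start state and the disturbances. With $\lambda=1$, (4) is the chain rule for the derivative of the remaining cost with respect to $x_t$. The derivative of $x_t$ with respect to $z$, with $x_{t-1}$ held fixed, is $B_t$. So the trajectory's cost has gradient $\sum_tB_tG'_t$. Smoothness and boundedness of the random inputs let us differentiate under the expectation.

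For the second equality, condition on $x_0,\xi_0,\dots,\xi_{t-1}$. These determine $B_t$ and $x_t$, and the conditional mean of $G'_t$ is $G^z_t(x_t)$. ■

Thus $\hat g$ is the BPTT gradient on the second batch, and $\zeta=\hat g-\nabla J(z)$ has mean zero given everything that precedes step 2.

### B. Lemmas about the Critic's Output Layer

Since $\partial\widetilde G/\partial\theta=\Psi$, step 3 gives

$$\Delta\theta=\alpha C^\top S^\top(\hat g-C\theta). \tag{9}$$

In this subsection $S$ is symmetric with $0\preceq S\preceq I$. Write $\theta^+=\theta+\Delta\theta$, $v=C\theta^+$ and $|v|_S^2=v^\top Sv$. Then $\Delta z=-\beta Sv$, and so $|\Delta z|\le\beta|v|_S$.

The first lemma says that the first-order change in cost cancels against a change in the size of the output weights.

*Lemma 2:* For any $C$, $\hat g$ and $\theta$,

$$\hat g^\top\Delta z+\frac{\beta}{2\alpha}\big(|\theta^+|^2-|\theta|^2\big)=-\beta|v|_S^2+\beta v^\top SC\Delta\theta-\frac{\beta}{2\alpha}|\Delta\theta|^2 .$$

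*Proof:* We have $|\theta^+|^2-|\theta|^2=2(\theta^+)^\top\Delta\theta-|\Delta\theta|^2$. By (9) and $C\theta=v-C\Delta\theta$,

$$(\theta^+)^\top\Delta\theta=\alpha v^\top S(\hat g-v+C\Delta\theta).$$

After multiplication by $\beta/\alpha$, the term containing $\hat g$ cancels $\hat g^\top\Delta z=-\beta v^\top S\hat g$. ■

*Lemma 3:* Suppose that $\|C\|\le c$, $L\ge0$ and $\delta=2-\alpha c^2-\beta L>0$. Put

$$D=\frac{\delta\beta}{8}\Big(2|v|_S^2+\frac{|\Delta\theta|^2}{\alpha}\Big).$$

Then

$$\hat g^\top\Delta z+\frac L2|\Delta z|^2+\frac{\beta}{2\alpha}\big(|\theta^+|^2-|\theta|^2\big)\le-D, \tag{10}$$

$$D\ge\frac{\delta\alpha\beta}{16}\,|C^\top S\hat g|^2. \tag{11}$$

*Proof:* Let $a=\alpha c^2$ and $\eta=a+\delta/2$, so that $0<\eta\le2$. By Young's inequality,

$$v^\top SC\Delta\theta\le c\,|v|_S|\Delta\theta|\le\frac\eta2|v|_S^2+\frac{a}{2\alpha\eta}|\Delta\theta|^2 .$$

By Lemma 2, the left side of (10) is therefore at most

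$$-\frac\beta2(2-\beta L-\eta)|v|_S^2-\frac{\beta}{2\alpha}\Big(1-\frac a\eta\Big)|\Delta\theta|^2 .$$

Here $2-\beta L-\eta=\delta/2$ and $1-a/\eta=\delta/(2\eta)\ge\delta/4$. This proves (10).

Rearranging (9) gives

$$C^\top S\hat g=\alpha^{-1}(I-\alpha C^\top SC)\Delta\theta+C^\top Sv .$$

The eigenvalues of $\alpha C^\top SC$ lie in $[0,2)$, so $|C^\top S\hat g|\le|\Delta\theta|/\alpha+c|v|_S$. Since $a<2$, it follows that $\alpha|C^\top S\hat g|^2\le2|\Delta\theta|^2/\alpha+4|v|_S^2$, which is (11). ■

### C. The Equivalence and Convergence Theorems

*Theorem 1 (Equivalence):*

(a) For every actor, every critic (3) and every rule for the hidden weights, Algorithm 1 satisfies

$$\begin{aligned}\theta_{k+1}&=(I-\alpha C_k^\top S_k^\top C_k)\theta_k+\alpha C_k^\top S_k^\top\hat g_k,\\ z_{k+1}&=z_k-\beta S_kC_k\theta_{k+1}.\end{aligned} \tag{12}$$

This is BPTT with momentum $\theta$, stored in the coordinates given by the columns of $S_kC_k$. If $S_k=I$ and $C_k=C$ is constant with $CC^\top=I$, it is exactly the heavy-ball method

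$$\Delta z_k=(1-\alpha)\Delta z_{k-1}-\alpha\beta\,\hat g_k . \tag{13}$$

(b) Let the averages be exact, and let the critic be any smooth function. Suppose that the actor has been trained to completion, so that $F(z,w)=0$, and that $\partial F/\partial z$ is invertible there. Let $z(w)$ be the local solution of $F=0$, and take $S^\top=(\partial F/\partial z)^{-1}$. Then step 3 is

$$\Delta w=-\alpha\nabla_wJ(z(w)). \tag{14}$$

(c) For a greedy policy, (b) reduces to the equivalence theorem of [1], with the same $\Omega_t$.

*Proof:* (a) Equation (12) is (9) together with step 5, and $\hat g_k$ is the BPTT gradient by Lemma 1. Multiplying its first line by $-\beta C$ gives (13).

(b) We use implicit differentiation, as is standard in bilevel optimisation [21]. The derivative $\partial F/\partial z$ includes the dependence of the trajectory on $z$. Differentiating $F(z(w),w)=0$ gives

$$\frac{\partial z}{\partial w}=-\frac{\partial F}{\partial w}S^\top,\qquad \frac{\partial F}{\partial w}=\mathbb E\sum_s\Big(\frac{\partial\widetilde G}{\partial w}\Big)_sB_s^\top .$$

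Since $F=0$ and $\hat g=\nabla J$, step 3 equals $-\alpha(\partial z/\partial w)\nabla J$.

(c) Take one deterministic undiscounted trajectory, and fix the critic's output for the cost coordinate at its target 1. Let $\widetilde Q(x,t,u,w)$ be the immediate cost plus the critic's value at the next state, and let the greedy policy $\pi(x,t,w)$ minimise it over all $u$. As in [1], assume that $\pi$ is differentiable and that the Hessian $\widetilde Q_{uu}$ is invertible.

At the current weights $\bar w$, define an actor with one offset per step, $A(x,t,z)=\pi(x,t,\bar w)+z^{(t)}$. The $t$th block of $F$ is then $(\widetilde Q_u)_t$. The identity $\widetilde Q_u(x,t,\pi(x,t,\bar w),\bar w)=0$ holds for all $x$, so at $z=0$ this block is unaffected by the other offsets. Hence $\partial F/\partial z$ is block diagonal, with blocks $(\widetilde Q_{uu})_t$.

The greedy trajectory for any nearby $w$ solves $F=0$, so by local uniqueness $J(z(w))$ is its cost. On the original state coordinates, (6) gives $\Omega_{s,t}=0$ for $s\ne t$ and

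$$\Omega_{t,t}=\Big(\frac{\partial f}{\partial u}\Big)_{t-1}^\top(\widetilde Q_{uu})_{t-1}^{-1}\Big(\frac{\partial f}{\partial u}\Big)_{t-1}.$$

This is [1, eq. (15)], and (14) is the equivalence proved there. ■

We now return to an actor that takes just one step per iteration. Define the *energy*

$$H_k=J(z_k)+\frac{\beta}{2\alpha}|\theta_k|^2 .$$

Let $\mathbb E_k$ denote expectation given everything before step 2 of iteration $k$. Let $\sigma_k$ be constants with $\mathbb E_k|\zeta_k|^2\le\sigma_k^2$. Exact averages have $\sigma_k=0$.

*Theorem 2 (Convergence):* Let the hidden weights change by any rule. Suppose that $\|C_k\|\le c$, that each $S_k$ is symmetric with $0\preceq S_k\preceq I$, that $\nabla^2J\preceq LI$ with $L\ge0$, and that

$$\delta=2-\alpha c^2-\beta L>0. \tag{15}$$

Put $\Gamma_N=H_0+\alpha\beta c^2\sum_{k<N}\sigma_k^2$. Then for every $N$,

$$\sum_{k<N}\mathbb E\Big[\frac{|\Delta z_k|^2}{4\beta}+\frac{\beta|\Delta\theta_k|^2}{8\alpha}\Big]\le\frac{\Gamma_N}{\delta}, \tag{16}$$

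$$\sum_{k<N}\mathbb E\,|C_k^\top S_k\nabla J(z_k)|^2\le\frac{16\,\Gamma_N}{\delta\alpha\beta}. \tag{17}$$

If $\sum_k\sigma_k^2<\infty$, then $\Delta z_k$, $\Delta\theta_k$ and $C_k^\top S_k\nabla J(z_k)$ tend to zero almost surely. If every $\sigma_k=0$, then $H_k$ is nonincreasing, and the Hessian bound is needed only on $Z=\{z:J(z)<H_0+1\}$.

*Proof:* Taylor's theorem gives $J(z_{k+1})\le J(z_k)+\nabla J(z_k)^\top\Delta z_k+\frac L2|\Delta z_k|^2$. Combining this with (10),

$$H_{k+1}\le H_k-D_k+\beta v_k^\top S_k\zeta_k . \tag{18}$$

By (9), $v_k$ equals $\alpha C_kC_k^\top S_k\zeta_k$ plus a vector determined before step 2. Hence

$$\mathbb E_k[v_k^\top S_k\zeta_k]=\alpha\,\mathbb E_k|C_k^\top S_k\zeta_k|^2\le\alpha c^2\sigma_k^2 .$$

Summing (18) and using $H_N\ge0$ gives $\sum_{k<N}\mathbb ED_k\le\Gamma_N$.

Inequality (16) follows because $|\Delta z_k|\le\beta|v_k|_{S_k}$. Inequality (17) follows from (11) and $\mathbb E_k|C_k^\top S_k\hat g_k|^2\ge|C_k^\top S_k\nabla J(z_k)|^2$. If $\Gamma_N$ is bounded, both series are almost surely finite, so their terms tend to zero.

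For the last assertion, let $\zeta_k=0$ and assume inductively that $H_k\le H_0$. Put

$$q(s)=J(z_k)+s\nabla J(z_k)^\top\Delta z_k+\tfrac12Ls^2|\Delta z_k|^2 .$$

Clearly $q(0)\le H_k$. Also $q(1)\le H_k$ by (10), whose proof used no property of $J$. By convexity, $q\le H_0$ on $[0,1]$. If the segment $z_k+s\Delta z_k$ first left $Z$ at some $s\le1$, Taylor's theorem would give $H_0+1\le q(s)\le H_0$. So the segment stays in $Z$, (18) holds, and $H_{k+1}\le H_k$. ■

### D. Discussion

Condition (15) holds if $\alpha<1/c^2$ and $\beta<1/L$. These are the ordinary step sizes for least-squares learning of the output layer and for BPTT. The ratio $\beta/\alpha$ is unrestricted, and no lower bound on any singular value is used.

The cost need not fall at every step. With exact averages and $\theta_0=0$, however, it never exceeds $J(z_0)$. As in [1], a bound on the curvature of $J$ is needed. Both $L$ and $c$ are automatically finite on $Z$ if $Z$ and the features are bounded. With sampling noise of bounded variance, second batches of size $N$ make the average of the terms in (17) of order $1/N$.

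Theorem 2 cannot assert that the hidden weights settle, since their rule is arbitrary. Suppose instead that they follow step 3, with $S=I$ and exact averages, so that $\Delta w=-\alpha\nabla_w\ell$ for $\ell=\frac12|\nabla J-F|^2$. Suppose also that $\ell$ is $L'$-Lipschitz in $z$ and $\nabla_w\ell$ is $L'$-Lipschitz in $w$, on a convex product set containing the iterates, and that $\alpha L'\le1$. Then $\ell_{k+1}\le\ell_k-\frac\alpha2|\nabla_w\ell_k|^2+L'|\Delta z_k|$. By (16) and Cauchy–Schwarz,

$$\frac\alpha2\sum_{k<N}|\nabla_w\ell_k|^2\le\ell_0+2L'\sqrt{\beta H_0N/\delta}.$$

So the squared update of the whole critic also tends to zero on average.

Finally, (17) controls the part of $\nabla J$ along which the critic can move the actor. Section V extends this to all of $\nabla J$.

## IV. Example Analytical Problem

We use one family of problems to illustrate the equivalence and to test the hypotheses of Theorem 2. Throughout, $S=I$.

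### A. Environment and Actor Definition

The state and action are scalars, with

$$x_t=u_{t-1}=B_t^\top z,\qquad U(x,t)=\tfrac12h_tx^2,$$

for fixed vectors $B_t$ and constants $h_t>0$. Thus $J$ is a convex quadratic, and the actor can represent the optimal policy. Since $Df/Dx=0$, the target is $G'_t=h_tx_t$ for every λ. The weighting (6) is the matrix $K$ with entries $K_{st}=B_s^\top B_t$.

### B. Equivalence to the Heavy-Ball Method

Give each network one weight per step, so that $x_t=z^{(t)}$ and $\widetilde G_t=\theta^{(t)}$. Then $C=K=I$ and (13) holds. With $\mu=\min h_t$ and $L=\max h_t$, choose

$$\alpha=\frac{4\sqrt{\mu L}}{(\sqrt L+\sqrt\mu)^2},\qquad\beta=\frac1{\sqrt{\mu L}} .$$

These give Polyak's parameters [16], for which the error on a quadratic has asymptotic contraction factor $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. Plain BPTT with its best constant step has factor $(L-\mu)/(L+\mu)$. A lagging critic can therefore reduce the dependence on $L/\mu$ to its square root. These learning rates lie outside (15), which is possible here because the features are fixed.

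### C. Divergence with Other Weightings

We first run the actor-critic algorithm of [1] with its own weighting. Take $T=2$, $B_1=B_2=1$, $(h_1,h_2)=(1,12)$, and the critic

$$\widetilde G_1=x_1+2\theta,\qquad\widetilde G_2=x_2-\theta .$$

Here $\widetilde Q_{uu}=1$, so [1, eq. (15)] gives $\Omega_t=1$. For every λ, the simultaneous updates are

$$\Delta z=-\beta(2z+\theta),\qquad\Delta\theta=-\alpha(11z+5\theta).$$

The characteristic polynomial of this iteration has value $10\alpha\beta-11\alpha\beta<0$ at 1. It therefore has a root greater than 1 for all $\alpha,\beta>0$. Training the actor to completion does not help, since $z=-\theta/2$ gives $\Delta\theta=\alpha\theta/2$.

The failure is general. Call $K$ *connected* if every $B_t\ne0$ and the graph joining $s$ to $t$ whenever $K_{st}\ne0$ is connected.

*Proposition 1:* Let $K$ be connected, and replace $\Omega$ in (6) by a nonzero symmetric matrix $W$ that is not a positive multiple of $K$. Then there are costs $h_t>0$ and a one-weight linear critic such that, for all $\alpha,\beta>0$ and all λ, $J(z_k)$ grows exponentially from some arbitrarily small initial weights.

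*Proof:* Suppose that $(W\psi)_t(K\psi)_t\ge0$ for all $\psi$ and $t$. Then each row of $W$ is a nonnegative multiple $d_t$ of the same row of $K$. Symmetry gives $d_sK_{st}=d_tK_{st}$, so connectedness makes all the $d_t$ equal, contrary to hypothesis.

Hence some $\psi$ and $t$ give a negative product. By making that $h_t$ large, we obtain

$$\kappa=\sum_th_t(W\psi)_t(K\psi)_t<0 .$$

Take $\widetilde G_t=\theta\psi_t$ and put $r=\psi^\top W\psi$. The line $z=y\sum_tB_t\psi_t$ is invariant, and on it

$$\theta^+=(1-\alpha r)\theta+\alpha\kappa y,\qquad y^+=y-\beta\theta^+ .$$

The characteristic polynomial has value $\alpha\beta\kappa<0$ at 1, so there is an eigenvalue greater than 1. Its eigenvector has $y\ne0$, because $y=y^+=0$ would force $\theta^+=0$. Finally, $J=\frac12y^2\sum_th_t(K\psi)_t^2$ and $K\psi\ne0$. ■

In particular, when $T\ge2$, every nonzero time-local weighting fails for such an actor.

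### D. Divergence beyond the Learning-Rate Bound

*Proposition 2:* For any positive $\alpha,\beta,c,L$ with $\alpha c^2+\beta L>2$, there is an instance satisfying the other hypotheses of Theorem 2, with exact averages and periodic hidden weights, in which $J(z_k)$ is unbounded.

*Proof:* Take $T=1$, $B_1=1$, $h_1=L$ and $\widetilde G=c\,\omega\theta$, with $|\omega|\le1$. Put $a=\alpha c^2$, $b=\beta L$, $y=\sqrt L\,z$ and $p=\sqrt{\beta/\alpha}\,\theta$. Then $2H=y^2+p^2$, and one iteration is the linear map $M(\omega)$ given by

$$p^+=(1-a\omega^2)p+\omega\sqrt{ab}\,y,\qquad y^+=y-\omega\sqrt{ab}\,p^+ .$$

Apply $M(1)$ to the vector $e=(y,p)=\big(a(2-a)/\sqrt{ab},\,1-a\big)$. This gives $p^+=1$ and

$$|M(1)e|^2-|e|^2=a(a+b-2)>0 .$$

Let $R_\phi$ be the rotation, by an angle $\phi\in(0,2\pi]$, that turns $M(1)e$ back to the direction of $e$. Then $R_\phi M(1)$ has an eigenvalue greater than 1.

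For small $\omega$,

$$M(\omega)=I+\omega\sqrt{ab}\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\omega^2).$$

So with $\omega_j=\phi/(j\sqrt{ab})$ we have $M(\omega_j)^j\to R_\phi$. For some large $j$, the product $M(\omega_j)^jM(1)$ therefore has spectral radius greater than 1. Repeating this cycle makes $H_k$ unbounded from a suitable start.

If $y$ stayed bounded, so would $p^+=(y-y^+)/(\omega\sqrt{ab})$, since $\omega$ takes only two nonzero values. Hence $J=y^2/2$ is unbounded. ■

## V. Neural-Network Critics of Limited Accuracy

Theorem 2 leaves the hidden layers free. We now use this freedom to control the whole gradient $\nabla J$. In this section $S=I$ and the hypotheses of Theorem 2 hold.

### A. Whitening the Last Hidden Layer

In step 1 we may multiply $\Psi$ on the left by the pseudoinverse of $(C^\top C)^{1/2}$. We call this *whitening*. It counts as a change of hidden weights, and it is cheap when there are few output weights. The range of $C$ is unchanged, and $CC^\top$ becomes the orthogonal projection onto that range. So we can take $c=1$.

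*Corollary 1:* With whitening, and with $\epsilon_k=\min_\theta|\nabla J(z_k)-C_k\theta|$,

$$\frac1N\sum_{k<N}\mathbb E|\nabla J(z_k)|^2\le\frac{16\,\Gamma_N}{\delta\alpha\beta N}+\frac1N\sum_{k<N}\mathbb E\epsilon_k^2 .$$

*Proof:* By Pythagoras, $|\nabla J(z_k)|^2=|C_k^\top\nabla J(z_k)|^2+\epsilon_k^2$. Apply (17). ■

If the first average is exact, (8) shows that $\epsilon_k$ is at most $\sup\|B_t\|$ times $\min_\theta\sum_t\mathbb E|G_t^{z_k}(x_t)-\widetilde G_t|$. The bound thus has the familiar form of a decaying term plus a best-approximation error [9], [10]. Here it holds for nonlinear critics and any ratio of learning rates.

### B. One Redrawn Hidden Unit

We next remove the approximation error. We use a random Fourier feature [22]. Random subspaces play a similar role for low-memory optimisers in [23].

Let $d=n+1$. A *probe* is one hidden unit, with one output weight, whose feature vector is

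$$\psi(x,t)=e_i\cos\big(\nu^\top(x,t)+\phi\big).$$

Here $e_i$ is a uniformly chosen coordinate vector, $\phi$ is uniform on $[0,2\pi]$, and $\nu\in\mathbb R^d$ has density $\rho(\nu)\propto(1+|\nu|^2)^{-d}$. All three are drawn independently at the start of each iteration. The output weight is carried over. Before any whitening, the probe's column of $C$ is $c^{\rm pr}=\langle\sum_tB_t\psi(x_t,t)\rangle_1$.

Call a set of actor weights *regular* if, uniformly over that set:

- the reachable states lie in a ball $|x|\le\varrho$, and the matrices $B_t$ are bounded;
- $G_t^z$ and its $x$-derivatives up to order $d$ are bounded on $|x|\le\varrho+1$.

Every bounded set is regular, by smoothness. So with exact averages, Theorem 2 keeps the iterates in a regular set whenever $Z$ is bounded. Regularity places no condition on the critic.

*Lemma 4:* For a regular set there is a constant $R$ with the following property. For each $z$ in the set, some scalar function $m_z(i,\nu,\phi)$ satisfies

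$$\mathbb E\,m_z^2\le R^2,\qquad\mathbb E[m_z\,c^{\rm pr}]=\nabla J(z).$$

*Proof:* Take a smooth cutoff $\chi$ that equals 1 on $|x|\le\varrho$ and vanishes for $|x|\ge\varrho+1$. Take a smooth bump $\chi_0$, supported in $(-1,1)$, with $\chi_0(0)=1$. The function

$$Y(x,\tau)=\chi(x)\sum_t\chi_0(\tau-t)G_t^z(x)$$

is smooth and compactly supported on $\mathbb R^d$. It equals $G_t^z(x)$ at every reachable $(x,t)$.

Write the Fourier transform of its $i$th component as $|\hat Y_i(\nu)|e^{\mathrm i\varphi_i(\nu)}$, and put

$$m_z=\frac{2n}{(2\pi)^d}\,\frac{|\hat Y_i(\nu)|}{\rho(\nu)}\cos\big(\varphi_i(\nu)-\phi\big).$$

The average over $\phi$ of $2\cos(s+\phi)\cos(\varphi-\phi)$ is $\cos(s+\varphi)$. Fourier inversion therefore gives $\mathbb E[m_z\psi(x,t)]=Y(x,t)$.

Also, $\mathbb Em_z^2$ is a constant multiple of $\sum_i\int|\hat Y_i|^2(1+|\nu|^2)^d\,d\nu$. By Plancherel's theorem and regularity, this is bounded uniformly in $z$.

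The probe is independent of the first batch. Hence $\mathbb E[m_zc^{\rm pr}]=\mathbb E\sum_tB_tG_t^z(x_t)$, which is $\nabla J(z)$ by (8). ■

*Theorem 3:* Suppose that the critic contains a probe and that the iterates lie in a fixed regular set. Put $c_1=1$ without whitening, and $c_1=T\sup\|B_t\|$ with it. Then

$$\sum_{k<N}\mathbb E|\nabla J(z_k)|^4\le\frac{16R^2c_1^2\,\Gamma_N}{\delta\alpha\beta}. \tag{19}$$

If $\sum_k\sigma_k^2<\infty$, then $\nabla J(z_k)\to0$ almost surely. If the iterates are also bounded, $J(z_k)$ converges almost surely to a critical value of $J$.

*Proof:* In both cases $c^{\rm pr}=C_ky$ for some $y$ with $|y|\le c_1$. Without whitening, $y$ is a coordinate vector. With whitening, $y=C_k^\top c^{\rm pr}$.

Write $g=\nabla J(z_k)$, and condition on the history before the probe is drawn. Lemma 4 and Cauchy–Schwarz give

$$|g|^4=\big(\mathbb E[m_{z_k}\,g^\top c^{\rm pr}]\big)^2\le R^2\,\mathbb E(g^\top c^{\rm pr})^2\le R^2c_1^2\,\mathbb E|C_k^\top g|^2 .$$

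Summing and using (17) proves (19). If $\Gamma_N$ is bounded, then $\sum_k|\nabla J(z_k)|^4<\infty$ almost surely.

Now suppose that the iterates are bounded. Since $\Delta z_k\to0$, their limit set is compact and connected, and it consists of critical points. Its image under $J$ is connected, and has measure zero by Sard's theorem. It is therefore a single value. ■

Theorem 3 holds even when the probe is the entire critic. Its rate for the average of $|\nabla J|^2$ is $O(N^{-1/2})$, and $R$ may grow rapidly with $n$ and $T$. With whitening, Corollary 1 applies at the same time, so an accurate critic gives the faster rate down to its approximation error.

### C. DHP and VGL(λ) for Every λ

Let $\widehat G(x,t,\omega)$ be any critic network, trained concurrently by VGL(λ) with any $\lambda\in[0,1]$, any weighting and any learning rate. Define the *safeguarded* critic to have just two features, $\widehat G$ and a probe, with whitening. Its two output weights and the actor are trained by steps 1–5 of Algorithm 1.

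*Corollary 2:* Suppose that $\nabla^2J\preceq LI$, that $\alpha+\beta L<2$, that $\sum_k\sigma_k^2<\infty$, and that the actor's iterates lie in a fixed regular set. Then safeguarded VGL(λ) satisfies $\nabla J(z_k)\to0$ almost surely. The safeguard needs no backward pass through time, and its memory requirement is independent of $T$.

*Proof:* All weights of $\widehat G$ are hidden weights, so Theorem 3 applies with $c=1$.

The two columns of $C$ are accumulated while the first batch runs forwards. By (9), the only other quantity needed is $C^\top\hat g$. Along each trajectory of the second batch, propagate the $n\times2$ matrix

$$X_0=0,\qquad X_t=\Big(\frac{Df}{Dx}\Big)_{t-1}^\top X_{t-1}+B_t^\top C .$$

Substitute for $B_t^\top C$, and use (4) with $\lambda=1$ and $G'_{T+1}=0$. This gives

$$\sum_tC^\top B_tG'_t=\sum_tX_t^\top\Big(G'_t-\Big(\frac{Df}{Dx}\Big)_tG'_{t+1}\Big)=\sum_tX_t^\top\Big(\frac{\partial U}{\partial x}\Big)_t .$$

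The last sum can also be accumulated forwards. ■

For DHP, the whole scheme therefore runs forwards in time. Correcting an approximate gradient by an exact directional derivative is an idea used by Silver *et al.* [24]. Here it arises as the case of Algorithm 1 with two output weights. Those two weights still learn from $\lambda=1$ targets, and we do not claim that the internal weights of $\widehat G$ converge.

## VI. Conclusions

The equivalence between critic learning and BPTT extends from greedy policies to arbitrary smooth action networks. When the two networks learn together with the weighting (6), the critic's output layer acts as BPTT's momentum. The resulting convergence proof needs no separation of time scales and no assumption on the critic's accuracy or width. One redrawn hidden unit is enough to drive the true gradient to zero, and a safeguard with two weights extends this to DHP and every VGL(λ).

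The guarantees concern stationary points of finite-horizon problems with a differentiable model. Under sampling noise, our almost-sure results use growing batches. We leave open whether a fixed batch size suffices for the natural hidden-weight update.
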